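# The End Point of a Continuation Curve Can Cost Almost as Much as the Whole Curve, in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F\colon R^n\to R^n$ satisfy $\|F'(x)^{-1}\|\le\beta$ everywhere and have a $\gamma$-Lipschitz derivative, and let $\beta^2\gamma\|F(x^0)\|\le h$. Newton continuation traces the whole curve from $x^0$ to the zero of $F$ with $O(h)$ evaluations. We prove that for every $\varepsilon>0$ there is a dimension $n$, independent of $h$, in which the end point alone requires $h^{1-\varepsilon}$ evaluations in the worst case, for all large $h$. The bound holds for all randomized processes that evaluate $F$ and its derivatives at points of their choice.

## 1. Introduction

A standard way of solving $F(x)=0$ from a poor starting point $x^0$ is to follow the solutions $x(t)$ of

$$H(x,t)\equiv F(x)-(1-t)F(x^0)=0,\qquad 0\le t\le1. \tag{1.1}$$

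Rheinboldt [11] separated two purposes of such a computation: (a) reaching $x^*=x(1)$, and (b) approximating the whole curve. For (a) he proposed extrapolation of variable order, with steps limited only by the attraction balls of the corrector. This raises the question of how much cheaper (a) can be than (b).

We study the question under the classical hypotheses

$$\|F'(x)^{-1}\|\le\beta,\qquad \|F'(x)-F'(y)\|\le\gamma\|x-y\|,\qquad \beta^2\gamma\|F(x^0)\|\le h, \tag{1.2}$$

for all $x,y\in R^n$, in the Euclidean norm. By Hadamard's theorem (see [9]), $F$ is a diffeomorphism, and $F^{-1}$ is $\beta$-Lipschitz. Newton's method for (1.1) converges from the open ball of radius $2/(3\beta\gamma)$ about $x(t)$ ([11], Theorem 3.1), which we call the *attraction ball*. Continuation and damped Newton steps both reach the last of these balls with $O(h)$ evaluations (see, e.g., [10]).

A process aimed at (a) need not stay near the curve. For $n=1$, bisection needs only $O(\log h)$ evaluations. In any fixed dimension one may sample, subdivide or compute degrees, and the inverse mapping has no folds that could mislead such a search. One might therefore hope for a bound $C(n)h^\alpha$ with a universal $\alpha<1$. We show that there is none: the worst-case exponent tends to $1$ as $n$ increases.

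The earlier lower bounds known to us are of two kinds.

Those of the first kind use a new coordinate for each evaluation, so the dimension grows with the bound. They include the results of Carmon et al. [2] on stationary points, of Jang and Ryu [6] on fixed points, and of Jiang and Yoon [7] on monotone problems. For nonlinear systems the closest is that of Yudin and Gasnikov [12], who treat methods of Gauss–Newton type by means of a single equation in many unknowns. Such bounds leave a factor $C(n)$ unconstrained.

Those of the second kind hold in fixed dimension but impose no invertibility. They include the bound of Hirsch, Papadimitriou and Vavasis [5] for Brouwer fixed points, and the theorem of Zhou, Liu and Suzuki [13] that gradient descent is optimal for stationary points from dimension seven on (see also [4]).

Here the dimension is fixed and the mapping must be globally invertible, with every line in the image having a short preimage. Our construction borrows hidden paths from [1] and [5], and the gradual disclosure of random data from [2]. The oscillations in Section 3 are in the spirit of Nash's corrugations [8].

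Section 2 states the results. Sections 3 to 5 provide the parts of the mapping, Section 6 assembles them, and Section 7 counts the evaluations.

## 2. Statement of the results

An *evaluation* at $x$ returns $F(x)$ and all existing derivatives of $F$ at $x$. A *process* chooses each evaluation point in $R^n$ as a measurable function of the earlier answers and of random numbers. All other computation is free.

The upper bound is classical.

PROPOSITION 2.1. *Under* (1.2), *$\lceil2h\rceil$ evaluations provide, for every $t\in[0,1]$, a point in the attraction ball of $x(t)$.*

*Proof.* Scale so that $\beta=\gamma=1$, and put $t_k=k/\lceil 2h\rceil$. If $\|H(x^k,t_k)\|\le\frac12$, then $\|H(x^k,t)\|\le1$ for $t_k\le t\le t_{k+1}$. One Newton step from $x^k$ leaves a residual, and hence an error, of at most $\frac12$. The evaluation at $x^k$ serves for all these $t$, and $t=t_{k+1}$ gives $x^{k+1}$. ∎

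Our main result is the following.

THEOREM 2.2. *For every $\varepsilon\in(0,1)$ and integer $q\ge2$ there is an $n_0$, with $\log n_0=O_q(\varepsilon^{-1}\log(2/\varepsilon))$, for which the following holds. For $n\ge n_0$ and all sufficiently large $N$ there is a random $C^\infty$ diffeomorphism $F$ of $R^n$ which always satisfies*

$$\|F'(x)^{-1}\|\le N^\varepsilon,\qquad \|F^{(k)}(x)\|\le N^\varepsilon\quad(1\le k\le q,\ x\in R^n),\qquad \|F(0)\|\le N^{1+\varepsilon}. \tag{2.1}$$

*For every process, the probability that one of its first $N$ evaluation points has $\|F(x)\|\le N$ is $o(1)$ as $N\to\infty$, uniformly in the process.*

Let $\mathrm{cost}_n(h)$ be the least number of evaluations with which some process, for every $F$ satisfying (1.2), places an evaluation point in the attraction ball of $x^*$ with probability at least $\frac12$. The process may know $\beta$, $\gamma$ and $h$.

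COROLLARY 2.3. *For every $\varepsilon\in(0,1)$ there is an $n_1$ such that, for $n\ge n_1$ and all sufficiently large $h$,*

$$h^{1-\varepsilon}\le \mathrm{cost}_n(h)\le\lceil2h\rceil+1 .$$

*More precisely, $\liminf_{h\to\infty}\log \mathrm{cost}_n(h)/\log h\ge1-O(\log\log n/\log n)$.*

*Proof.* Apply the theorem with $\varepsilon/5$, $q=2$ and $N=\lfloor h^{1/(1+4\varepsilon/5)}\rfloor\ge h^{1-\varepsilon}$. Put $\kappa=N^{\varepsilon/5}$, $B=\beta\gamma/\kappa^2$ and $A=\kappa/(\beta B)$. Since $\kappa^3\|F(0)\|\le h$, the mapping $AF(Bx)$ satisfies (1.2) with $x^0=0$. On its attraction ball, $\|F(Bx)\|\le 2/(3\kappa)<N$. The last assertion follows from the bound on $n_0$. ∎

The condition numbers in (2.1) are at most $N^{2\varepsilon}$. So a bound $C(n)h^\alpha$ with $\alpha<1$ stays false when multiplied by any fixed power of the condition number.

**Plan of the proof.** We hide a region of the image at the end of a thin random tube that passes through $m$ *gates*. Each gate is impassable in practice unless an auxiliary variable lies in a certain small set. These sets are periodic, so the true inverse always finds one nearby. The process, however, controls the auxiliary variables only through smaller copies of the whole construction, which hide exactly those sets. Each level multiplies the work by $m$, but multiplies the derivatives only by a small power of $m$.

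**Conventions.** Fix $q$ and an integer $J\ge3$. Let $K$ be a large integer, and put

$$m=K^J,\qquad r=J^2+1,\qquad d=3r+1,\qquad \eta=K^{-2}.$$

All functions are $C^\infty$. Constants, "fixed" functions and $O(\cdot)$ may depend on $J$ and $q$, but not on $K$ or on random choices. **The letter $C$ denotes exponents that depend only on $q$.**

A mapping is *tame* if its derivatives of orders $1,\dots,q$ are bounded by $K^C$ for large $K$. It is *$m$-tame* if they are bounded by $m^C$.

## 3. A change of variables

Choose tame 1-periodic functions $\varphi_0$ and $D_0$ such that

- $\varphi_0=O(\eta)$, $\varphi_0'\ge-O(\eta)$, and $\varphi_0'=2$ within distance $\eta$ of $\mathbb Z$;
- $0\le D_0\le1$, with $D_0=1$ within distance $\eta/2$ of $\mathbb Z$ and $D_0=0$ at distance $\ge\eta$.

For $u$ in $R$ or $R^d$ put

$$\varphi(u)=\sum_l\varphi_0(u_l),\qquad D(u)=1-\prod_l(1-D_0(u_l)).$$

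Let $\partial\varphi$ be the derivative along $\mathbf 1=(1,\dots,1)$. Then $\partial\varphi\ge-O(\eta)$ everywhere, and $\partial\varphi\ge1$ where $D>0$.

Fix $\lambda_1,\dots,\lambda_{r+1}\colon R\to[0,1]$ with compact supports in $(0,1)$, such that $\lambda_i=1$ near $\operatorname{supp}\lambda_{i+1}$ and $\lambda_{r+1}=1$ on $[\frac14,\frac34]$. Put

$$c_i(t)=\lambda_i(t/K^i)(\cos t,\sin t).$$

*Stage $i$*, with amplitude $\chi\in[0,1]$, sends a time $t$ and a pair $u=(u^1,u^2)$ to

$$\bar t=\frac tK-\chi\sum_{k=1}^2\varphi(u^k)\,\dot c_i^k(t),\qquad \bar u^k=u^k+\chi c_i^k(t)\mathbf 1. \tag{3.1}$$

With $\bar u$ and $\chi$ held fixed,

$$\frac{d\bar t}{dt}=\frac1K+\chi^2\sum_k\partial\varphi(u^k)(\dot c_i^k)^2-\chi\sum_k\varphi(u^k)\ddot c_i^k\ \ge\ \frac1{2K}. \tag{3.2}$$

Hence $(t,u)$ is a tame function of $(\bar t,\bar u,\chi)$, and $t$ increases with $\bar t$.

Call the stage *full* if, locally, $\chi=1$, $\lambda_i(t/K^i)=1$ and $D(u^1)D(u^2)>0$. The derivative in (3.2) is then at least $1$. So a full stage satisfies

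$$|\partial t/\partial\bar t|\le1\ \text{ at fixed }\bar u,\qquad |\partial\bar t/\partial t|\le1\ \text{ at fixed }u. \tag{3.3}$$

Let $a=(a_1,\dots,a_r)$ with $a_i\in R\times R$, and $v=(v_1,\dots,v_r)$ with $v_i\in R^d\times R^d$. The $2r$ vectors $v_i^k$ are the *blocks* of $v$. Fix a nondecreasing $\zeta$ which is $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$, and put

$$\chi_i=\zeta\Big((r+2)\prod_{l<i}\prod_{k=1}^2D(a_l^k)D(v_l^k)-i\Big),\qquad 1\le i\le r+1. \tag{3.4}$$

Given $(\tau,a,v)$, run the stages $r,r-1,\dots,1$ twice, with amplitudes $\chi_i$, starting each run from the time $\tau$.

- With the pairs $a_i$ we obtain times $\sigma_r=\tau,\dots,\sigma_0=\sigma$ and pairs $b_i=\bar a_i$.
- With the pairs $v_i$ we obtain times $t_r=\tau,\dots,t_0=t$ and pairs $y_i=\bar v_i$.

Since $\chi_i$ involves only indices below $i$, either run can be undone in the order $1,\dots,r$. Thus $(\tau,a,v)$, $(\sigma,b,v)$ and $(t,a,y)$ are three global coordinate systems on one space. By (3.1),

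$$\sigma_i/K^i=\tau/K^r+O(\eta),\qquad t_i/K^i=\tau/K^r+O(\eta). \tag{3.5}$$

Undoing the second run with all amplitudes equal to $1$ defines a function $\tau^*(t,y)$, increasing in $t$, with

$$\tau=\tau^*(t,y)\quad\text{wherever }\chi_1=\dots=\chi_r=1. \tag{3.6}$$

Now let $\alpha_*$ and $\alpha_l$, $l\in\mathbb Z$, be independent and uniform in $[0,1]^r$. Fix $\psi\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. Fix $\lambda_*$ equal to $0$ on $(-\infty,0.6]$ and to $1$ on $[\frac34,\infty)$. With a further variable $\nu\in R^r$, define

$$\pi=\chi_{r+1}\lambda_{r+1}(\sigma)\sum_l\psi(\tau-l)\alpha_l+\lambda_*(\sigma)\alpha_*, \tag{3.7}$$

$$\Theta(\sigma,b,\nu,v)=(t,w,y),\qquad w=(a,\nu-\pi)\in R^{d-1}.$$

LEMMA 3.1. *The diffeomorphism $\Theta$ and its inverse are tame, and $\Theta$ is the identity for $\sigma\le0$. If $D=1$ near some block of $v$, then the derivative of $w$ with respect to that block vanishes. So does that of $t$, unless $0<t<1$.*

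*Proof.* Call $i$ *active* at a point of $\operatorname{supp}\chi_i$ if $\sigma_i/K^i$ or $t_i/K^i$ lies in $\operatorname{supp}\lambda_i$. If $i$ is not active, stage $i$ locally just divides the time by $K$, in both runs. If no index is active, then locally $(t,a,y)=(\sigma,b,v)$. By (3.5) this is the case when $\sigma$ or $t$ lies outside $(0,1)$.

Otherwise let $i\le r$ be the largest active index. By (3.4), (3.5) and the nesting of the $\lambda_l$, all stages $l<i$ are full in both runs.

For $l<i$, the time $\sigma_l$ is a tame function of $(\sigma_{l-1},b_l)$. In a derivative of $\sigma_l$ of order $k$, the derivative of order $k$ of $\sigma_{l-1}$ occurs once, with a coefficient of modulus at most $1$ by (3.3). All other terms involve lower orders. Induction on $k$, summing over $l$, shows that these $\sigma_l$ are tame functions of $(\sigma,b,v)$, with an exponent independent of $r$.

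It follows in turn that the $a_l$ with $l<i$, then $\chi_i$, then $\sigma_i$ and $a_i$ are tame. The higher stages are inactive, so $t_i=\sigma_i$, and $a_l=b_l$, $y_l=v_l$ for $l>i$. The second half of (3.3) and the same induction show that $t_{i-1},\dots,t_0$ and $y$ are tame. Exchanging the two runs proves that $(\sigma,b,v)$ is a tame function of $(t,a,y)$.

Near the support of $\chi_{r+1}\lambda_{r+1}(\sigma)$ all $r$ stages are full, so $\tau$ is tame there. Hence $\pi$ is tame in both coordinate systems. It vanishes for $\sigma\le0$.

Finally, as functions of $(\sigma,b,v)$, the quantities $\tau$, $a$ and $\pi$ depend on $v$ only through the values $D(v_l^k)$. Together with the first paragraph, this gives the last two assertions. ∎

## 4. Construction of the gates

Fix $f_1,f_2$ with values in $[0,1]$ as follows. The function $f_1$ is supported in $[-6,4]$, equals $1$ on $[-1,3]$, and has $f_1'\le0.24$. The function $f_2$ equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Then

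$$P(t,w)=\big(t-4f_1(t)f_2(K^3\|w\|),\,w\big)$$

is a tame diffeomorphism of $R^d$ with tame inverse. It never increases $t$, and it is the identity for $\|w\|\ge K^{-3}$.

The next lemma wraps the displaced slab

$$\Sigma=\{(t-4f_2(\|w\|),w):0\le t\le1\}$$

around a cube.

LEMMA 4.1. *There is a fixed diffeomorphism $R_0$ of $R^d$ such that*

(i) *$R_0^{-1}([-1,1]^d)$ lies in the ball of radius $\frac14$ about $(-2,0)$;*

(ii) *$R_0$ maps the half-space $t\ge-1$ into $(1,\infty)^d$;*

(iii) *at every point of $\Sigma$, each component of $R_0$ with value in $[-1,1]$ has zero $t$-derivative.*

*Proof.* We take $R_0=R_3R_2R_1$.

Let $R_1(t,w)=(t+2,\mu_1(t)w)$, where $\mu_1\ge1$, $\mu_1=1$ for $t\ge-\frac52$, and $\mu_1=2|t+2|$ for $t\le-3$. It maps the ball in (i) onto the ball of radius $\frac14$ about $0$. The images of $\Sigma$ and of the half-space lie outside this ball.

The image of the half-space also misses the cone $\{(\xi,w):\|w\|\le-\xi/4\}$. A point of $\Sigma$ that is mapped into this cone has $\|w\|\le\frac12$, hence $t\in[-4,-3]$. There $\partial_tR_1$ is radial.

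Put $A=2\sqrt d$, and write points as $\varrho e$ with $\|e\|=1$. The directions outside the cone form a spherical cap. Some diffeomorphism $\Omega$ of the sphere, isotopic to the identity, carries this cap into $\{e:e_l>1/A\text{ for all }l\}$. Spreading the isotopy over the radii gives a norm-preserving diffeomorphism $R_2$ with $R_2(\varrho e)=\varrho\,\Omega(e)$ for $\varrho\ge\frac18$.

Let $\psi_1$ be odd and nondecreasing, vanishing exactly on $[-1/A,1/A]$. Let $g_1(\varrho)=\varrho$ near $0$, with $g_1'>0$ on $[0,\frac15)$ and $g_1=A$ afterwards. Let $g_2=0$ on $[0,\frac16]$, with $g_2'>0$ afterwards and $g_2\to\infty$. Define

$$R_3(\varrho e)_l=g_1(\varrho)e_l+g_2(\varrho)\psi_1(e_l).$$

For a prescribed nonzero value and each $\varrho>0$, these equations determine a vector $e(\varrho)\in R^d$. Its norm exceeds $1$ for small $\varrho$, is below $1$ for large $\varrho$, and has negative derivative whenever it equals $1$. So $R_3$ is a diffeomorphism.

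For $\varrho\ge\frac14$, the $l$-th component of $R_3$ has the sign of $e_l$ and modulus at least $A|e_l|$. This gives (i) and (ii). It also shows that (iii) is vacuous outside the cone. Inside the cone, a component of modulus at most $1$ has $\psi_1(e_l)=0$, and so has zero radial derivative. ∎

Let $Q(t,w)=(t,\mu(t)w)$, where $\mu$ is tame and decreases from $K^3$ on $t\le-1$ to $1$ on $t\ge0$. If $\Theta^{-1}(P\times\mathrm{id})\Theta$ moves a point, then $Q(\sigma,b,\nu)$ lies in a fixed compact set. Choose a constant $\delta\in(0,\frac14)$ such that $\delta R_0$ maps this set into $(-\frac14,\frac14)^d$, and put $\mathcal R=\delta R_0Q$.

For $p\in R^d$ define the periodic *core*

$$\mathcal C(p)=p+\mathbb Z^d+[-K^{-3},K^{-3}]^d.$$

Let $E_0$ be a tame diffeomorphism of $R$, with tame inverse and $E_0(x+1)=E_0(x)+1$, which maps $[K^{-3},1-K^{-3}]$ into $[-\eta/2,\eta/2]$. Let $E$ subtract $p$ from each block of $v$ and then apply $E_0$ to every coordinate. Blocks outside $\mathcal C(p)$ are thereby sent to points with $D=1$.

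The *gate with core* $\mathcal C(p)$ is

$$S=(\mathcal R\times E^{-1})\,\Theta^{-1}(P\times\mathrm{id})\,\Theta\,(\mathcal R^{-1}\times E),\qquad S(z,v)=(z',v'). \tag{4.1}$$

We write $\sigma,\tau,t,a,w,y$ for the quantities computed by the factor $\Theta$ in (4.1).

LEMMA 4.2. (i) *$S$ and $S^{-1}$ are tame. They move points by $O(1)$, and only points with $z\in(-\frac14,\frac14)^d$.*

(ii) *If a block of $v$ lies outside $\mathcal C(p)$ and $|z'_l|\le\delta$, then the derivative of $z_l'$ with respect to that block is zero.*

(iii) *If $z'\in[-\delta,\delta]^d$, then $t\ge\frac74$. If $z\in[-\delta,\delta]^d$, then $\tau<0$ and $\|a\|<K^{-3}$.*

*Proof.* Part (i) follows from Lemma 3.1, since $\mathcal R$ matters only on a bounded set.

For (ii), Lemma 4.1(ii) shows that the first coordinate of $P(t,w)$ is below $-1$. There $\Theta^{-1}$ is the identity and $\mu=K^3$, so locally $z'=\delta R_0QP(t,w)$. By Lemma 3.1 the block acts on this expression only through $t$, and only if $0<t<1$. In that case $QP(t,w)$ lies in $\Sigma$ and moves parallel to the first axis. Now apply Lemma 4.1(iii).

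Part (iii) follows from Lemma 4.1(i), because $P$ is a translation by $-4$ on $[-1,3]\times\{\|w\|\le K^{-3}/2\}$. ∎

## 5. Construction of the corridors

Let $g$ be odd, with $g'=1/m+(1-1/m)g_0$. Here $g_0\ge0$ is a fixed even 1-periodic function of mean $1$, supported within $\delta/2$ of $\mathbb Z$. We require $g_0\ge1$ on a central interval carrying nine tenths of its mass.

Put $\Lambda=g^{-1}$. Both $g$ and $\Lambda$ commute with integer shifts, $g'=O(1)$, $\Lambda'\le m$, and

$$\Lambda'(\xi)\le1\ \text{ if }\operatorname{dist}(\xi,\mathbb Z)\le0.4,\qquad \Lambda'(\xi)=m\ \text{ if }\operatorname{dist}(\Lambda(\xi),\mathbb Z)\ge\delta/2. \tag{5.1}$$

Let $B$ apply $g$ to each coordinate of $R^d$. It inflates the small cubes about the lattice points until only thin walls separate them.

Take a self-avoiding path $o_{-3},\dots,o_{m+4}$ in the lattice $\mathbb Z^d$. Round its corners in a fixed manner and transport a normal frame along it. This gives a *corridor*, that is, an embedding $\Gamma(s,w)$ of $[-3,m+4]\times\{\|w\|\le\frac1{20}\}$ with these properties.

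- The derivatives of $\Gamma$ and $\Gamma^{-1}$ up to order $q$ are $O(1)$.
- For $s\in[k+\frac14,k+\frac34]$, $\Gamma$ is an isometry with $\Gamma(s,0)=o_k+(s-k)(o_{k+1}-o_k)$.
- For $|s-k|\le\frac14$, the image lies within $0.4$ of $o_k$ in the maximum norm.

Let $\omega_1,\dots,\omega_m$ be independent and uniform in the ball of radius $\frac1{40}$ in $R^{d-1}$, and let $\omega_0=0$. Let $\omega(s)$ pass from $\omega_{k-1}$ to $\omega_k$ by fixed convex combinations on $|s-k|\le\frac14$, for $1\le k\le m$, and be locally constant elsewhere. The *tube* of the corridor is the image of

$$\Gamma_\omega(s,w)=\Gamma(s,\omega(s)+w/K),\qquad\|w\|\le1.$$

The *target* of the corridor is the cube $\Gamma(0,0)+[-K^{-2},K^{-2}]^d$.

LEMMA 5.1. *There is a nonrandom diffeomorphism $\Pi$ of $[-3,m+4]\times\{\|w\|\le1\}$, equal to the identity near the boundary and never increasing $s$, with the following property. Given corridors along vertex-disjoint paths, let $T=\Gamma_\omega\Pi\Gamma_\omega^{-1}$ on each tube and $T=\mathrm{id}$ elsewhere. Then $W=TB$ is $m$-tame, and*

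(i) *$\|(W^{-1})'\|\le mK^C$;*

(ii) *$\|\partial W/\partial z_l\|\le K^C/m$ wherever $\operatorname{dist}(z_l,\mathbb Z)>\delta$;*

(iii) *$T^{-1}$ maps each target into the part $|s-m-1|\le\frac14$ of its corridor.*

*Proof.* Smooth the absolute value convexly on $[-\delta/10,\delta/10]$. This yields smooth versions $\max^*\ge\max$ and $\min^*$ of the maximum and minimum of two numbers. Their partial derivatives are nonnegative and sum to $1$. An argument with nonzero partial derivative lies within $\delta/5$ of the value.

Fix $f_3$ increasing from $0$ to $1$ on $[-1,-\frac12]$, and $f_4$ decreasing from $1$ to $0$ on $[\frac13,\frac23]$. Both are constant outside these intervals and have nonzero derivative inside. With $\theta=\delta/(100m)$ put

$$U=4f_3(\xi)f_4(\varrho)-2,\qquad Y={\min}^*(m+1,mU)+\theta\xi,\qquad X={\max}^*(\Lambda(\xi),Y).$$

Then $X_\xi\ge\theta$, $X_\varrho\le0$ and $\nabla X=O(m)$. Moreover $X=\Lambda(\xi)$ if $\xi\le-1$, $\xi\ge m+2$ or $\varrho\ge\frac23$.

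Let $\zeta_1(\xi)$ equal $1$ on $[-2,m+3]$ and $0$ outside $[-2.1,m+3.1]$. Let $\zeta_2(\varrho)$ equal $1$ on $[\frac13,\frac23]$ and $0$ outside $[\frac16,\frac56]$. Both have monotone transitions of fixed shape. Put

$$Z=\varrho+\zeta_1\zeta_2\cdot\big(\tfrac12+\theta(\xi+\varrho)-\varrho\big),\qquad \Pi^{-1}(\xi,\varrho e)=(g(X),Ze)\quad(\|e\|=1).$$

The term of $Z_\varrho$ containing $\zeta_2'$ is nonnegative, so $Z_\varrho\ge\theta$. Where $X_\varrho\ne0$ we have $Z_\xi=Z_\varrho=\theta$. Hence

$$\Delta\equiv X_\xi Z_\varrho-X_\varrho Z_\xi=Z_\varrho\,(X_\xi+|X_\varrho|)\ge\theta^2. \tag{5.2}$$

Near the axis, $Z=\varrho$ and $X$ is independent of $\varrho$. So the formula for $\Pi^{-1}$ defines a local diffeomorphism which is the identity near the boundary. Extended by the identity it is proper, and hence a diffeomorphism. By (5.2) and $g'\ge1/m$, both it and its inverse are $m$-tame, and so is $W$. Since $g(X)\ge\xi$, the mapping $\Pi$ never increases $s$.

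On the target, $|\xi|\le\frac14$ and $\varrho\le\frac16$. There $X=m+1+\theta\xi$, which gives (iii).

Outside the tubes, (i) and (ii) are immediate. In a tube, $T^{-1}$ has derivative at most $mK^C$. Every coordinate of a point of a corridor is within $0.4$ of an integer, except possibly the axial coordinate on a straight piece. By (5.1), $\Lambda$ does not enlarge the derivatives of the former coordinates. It turns the axial coordinate into $\pm X$ plus an integer, and $\nabla X=O(m)$. This proves (i).

Now suppose that $B(z)$ lies in a tube and $\operatorname{dist}(z_l,\mathbb Z)>\delta$. By (5.1), $l$ is the axial direction of a straight piece, on which $\omega$ is constant. Thus varying $z_l$ means varying $X\equiv\pm z_l \pmod 1$ with $Z$ and $e$ fixed.

The point $\xi$ is not in a transition interval of $\zeta_1$, since there $X=\Lambda(\xi)$ is within $\delta/2$ of an integer. Therefore $0\le Z_\xi\le\theta\le Z_\varrho$, and

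$$\Big\|\frac{\partial(\xi,\varrho)}{\partial X}\Big\|=\frac{\|(Z_\varrho,-Z_\xi)\|}{\Delta}\le\frac2{X_\xi+|X_\varrho|}.$$

If $\Lambda(\xi)$ has positive weight in $\max^*$, it is within $\delta/5$ of $X$, so $\Lambda'(\xi)=m$. If $Y$ has positive weight, then $\min^*(m+1,mU)$ is within $\delta/4$ of $X$, and so farther than $\delta/2$ from $m+1$. It then equals $mU$ locally, with $-1\le U\le\frac32$. On that range $U_\xi+|U_\varrho|$ is bounded below by a positive constant.

The weights sum to $1$ and the contributions have equal signs. So $X_\xi+|X_\varrho|$ is at least a constant times $m$, and (ii) follows. ∎

## 6. The mapping and its derivatives

We define diffeomorphisms $F_j$ of $R^{d_j}$ for $0\le j\le J$, where

$$d_0=d,\qquad d_j=d+2r\,d_{j-1}.$$

Put $s_j=(mK)^j$, and let $\hat F_j$ denote the first $d$ components of $F_j/s_j$. Level $j$ has one core $\mathcal C_I$ for each word $I$ of length $J-j$ over $\{1,\dots,m\}$.

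At level $0$, let $F_0$ be the identity. Choose $m^J$ disjoint cores centered at points of $K^{-1}\mathbb Z^d$.

At level $j\ge1$, cut $m^{J-j}$ disjoint paths of $m+8$ vertices from a Hamiltonian path of the grid $\{0,\dots,K-1\}^d$. This is possible because $d>J^2$. Label the corridors by the words $I$ and put $\mathcal C_I=\mathcal C(\Gamma_I(0,0)/K)$. At the vertex $o_k$ of corridor $I$, for $1\le k\le m$, place a translate in $z$ of a gate with core $\mathcal C_{Ik}$.

All these gates and corridors have independent random data. Repeat the arrangement, with the same data, with period $K$ in every coordinate of $z$. The gates have disjoint supports and combine into one mapping $S_j$. The corridors give a mapping $W_j$. Define

$$G_j(z,v)=(mW_j(z'),\,v'),\qquad (z',v')=S_j(z,v).$$

Then $G_j$ is $m$-tame. Lemmas 4.2(i) and 5.1(i) give

$$\|(G_j^{-1})'\|\le K^C. \tag{6.1}$$

Lemmas 4.2(ii) and 5.1(ii) cover complementary sets of coordinates $z'_l$. Together they give

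$$\|\partial G_j/\partial v_i^k\|\le K^C\quad\text{if the block }v_i^k\text{ lies in no core of level }j-1. \tag{6.2}$$

Finally, $F_j(z,x_1,\dots,x_{2r})$ consists of

$$s_{j-1}\,G_j\big(z/s_{j-1},\ \hat F_{j-1}(x_1),\dots,\hat F_{j-1}(x_{2r})\big), \tag{6.3}$$

followed by the unused components of $F_{j-1}(x_1),\dots,F_{j-1}(x_{2r})$. It is a composition of diffeomorphisms. Note that $\hat F_j=W_j(z')/K$. Thus $\hat F_j$ lies in $\mathcal C_I$ exactly when $W_j(z')$ lies in the target of a copy of corridor $I$.

LEMMA 6.1. *$F_J$ is $m$-tame, $\|(F_J')^{-1}\|\le m^C$, and $\|F_J(0)\|=O(s_J)$.*

*Proof.* By (6.1), each level multiplies the Lipschitz constant of the inverse by at most $K^C$, and $K^{CJ}=m^C$. The bound on $F_J(0)$ follows by induction, since $S_j$ moves points by $O(1)$ and $W_j$ by $O(K)$.

Suppose that $\hat F_j(x)$ lies in a core, $j\ge1$. By Lemma 5.1(iii) and (5.1), $z'$ is within $\delta$ of a vertex $o_{m+1}$ in the maximum norm. That vertex carries no gate. Hence $S_j$ is locally the identity, and near $x$

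$$s_j\hat F_j=s_{j-1}mW_j(z/s_{j-1}).$$

So the derivatives of $s_j\hat F_j$ at $x$ are at most $m^C$, whatever the lower levels do. This is also true for $j=0$.

Let $A_{j,k}=\sup\|F_j^{(k)}\|$, and differentiate (6.3) $k$ times. Derivatives of order $k$ from level $j-1$ occur only as the product of some $\partial G_j/\partial v_i^{k'}$ with the $k$-th derivative of the corresponding $s_{j-1}\hat F_{j-1}$.

If the block is outside the cores, this product is at most $K^CA_{j-1,k}$ by (6.2). If it is in a core, the product is at most $m^C$ by the preceding paragraph. Since $s_{j-1}\ge1$,

$$A_{j,k}\le K^CA_{j-1,k}+m^C\Big(1+\sum_{1\le l<k}A_{j-1,l}\Big)^k .$$

Induction on $k$, using $K^{CJ}=m^C$ for the recursion in $j$, bounds all $A_{j,k}$ with $k\le q$ by $m^C$. ∎

Let $p=\Gamma_\emptyset(0,0)/K$ be the center of the single core $\mathcal C_\emptyset$ of level $J$. Given $N$, put

$$K=\lceil N^{1/(J^2-1)}\rceil,\qquad F=F_J-(s_Jp,0).$$

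We have $m^C=K^{CJ}$ and $s_J=K^{J^2+J}$. Since $C$ does not depend on $J$, some $J=O_q(1/\varepsilon)$ gives (2.1) for all large $N$.

The dimension is $n_0=d_J\le2d(2r)^J$, so $\log n_0=O(J\log J)$. For $n>n_0$ we append identity components. Since $s_JK^{-3}>N$,

$$\|F(x)\|\le N\quad\text{implies}\quad\hat F_J(x)\in\mathcal C_\emptyset. \tag{6.4}$$

## 7. The number of evaluations

It remains to show that $N$ evaluations are unlikely to reach $\mathcal C_\emptyset$. We run the process against a simulation of $F$ which looks only at those random vectors that have been *disclosed*.

The simulation evaluates (6.3) from the lowest level upwards. At each use of a gate $S$ or of a mapping $T$, it substitutes either the true mapping or the identity in a neighborhood of the current argument. This determines all derivatives in the answer. In $N$ evaluations there are $O(N)$ such uses. All copies of a gate or corridor share one record of disclosures.

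**Rule for a gate.** Each gate is initially *closed*. It has a counter $L=\lceil K^r/3\rceil$, and the $\alpha_l$ with $l\le L$ are disclosed.

When the gate is used with a block of $v$ in its core, it becomes *open*. All its data are then disclosed, and the true mapping is used from that use on.

Otherwise all blocks are outside the core. The simulation computes $\sigma,\tau,t,a,y$, which do not involve the data of the gate, and distinguishes three cases.

1. *$\|a\|>K^{-3}$.* It uses the identity, which is correct.

2. *$\|a\|\le K^{-3}$ and $\tau<L+1$.* It discloses $\alpha_{L+1}$, uses the true mapping, and then increases $L$ by one.

3. *$\|a\|\le K^{-3}$ and $\tau\ge L+1$.* It uses the identity.

Since $N\le K^{r-2}$, we always have $L+1\le K^r/2$. In cases 2 and 3 all $\chi_i$ equal $1$ near the argument.

We check that case 2 needs only disclosed data. The data enter (4.1) through $\pi$ at two points: the one with coordinates $(t,a,y)$, and the one with coordinates $(t',a,y)$ produced by $P$, where $t'\le t$. By (3.5), $\sigma<0.6$ at both, so $\alpha_*$ does not occur.

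At the first point only $\alpha_l$ with $l\le L+1$ occur. At the second, either $\chi_{r+1}=0$, or $\chi_1=\dots=\chi_r=1$. In the latter event (3.6) shows that its $\tau$-coordinate is

$$\tau^*(t',y)\le\tau^*(t,y)<L+1,$$

and again only $l\le L+1$ occur. The same reasoning applies to all nearby arguments.

In case 3 we have $\sigma>\frac14$, so $\lambda_{r+1}(\sigma)=1$ or $\lambda_*(\sigma)=1$. Hence some undisclosed vector has a coefficient of at least $\frac12$ in (3.7). The identity is locally correct unless $\|\nu-\pi\|\le K^{-3}$. This has probability at most $(4K^{-3})^r$ with respect to that vector.

In case 2 we have $t<\frac74$, and in cases 1 and 3 the output is $z$ itself. Lemma 4.2(iii) therefore gives

$$\textit{the simulated output of a closed gate at }o_k\textit{ is never in }o_k+[-\delta,\delta]^d. \tag{7.1}$$

**Rule for a corridor.** Let $k\ge0$ be the largest index such that the gates $1,\dots,k$ of the corridor are open. The vectors $\omega_1,\dots,\omega_k$ are disclosed. If $k=m$, the true mapping $T$ is used. Outside the corridors the identity is used, which is correct.

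Suppose that $k<m$ and the argument is $B(z')=\Gamma(s,w)$. By (5.1) and (7.1), $|s-k-1|>\frac14$. This leaves two cases.

- If $s<k+\frac34$, the true mapping is used. It involves only disclosed vectors, because $\Pi$ never increases $s$.
- If $s>k+\frac54$, the identity is used. This is locally correct unless $\|w-\omega(s)\|\le1/K$. Here $\omega(s)$ is a convex combination of at most two undisclosed vectors, so the probability of this is $O(K^{-(d-1)})=O(K^{-3r})$.

In the first case the output misses the target by Lemma 5.1(iii). In the second it misses the target because $s>1$. Thus, for $j\ge 1$,

$$\textit{a simulated value of }\hat F_j\textit{ lies in }\mathcal C_I\textit{ only if all }m\textit{ gates of corridor }I\textit{ are open.} \tag{7.2}$$

*Proof of Theorem 2.2.* The bounds (2.1) were proved in Section 6.

Every decision of the simulation depends only on the disclosed vectors and on the random numbers of the process. Given its history, the undisclosed vectors are therefore still independent and uniform. So the probability that some substitution is incorrect is $O(NK^{-3r})=o(1)$. If none is incorrect, the simulated run coincides with the run on $F$.

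Suppose that a simulated value of $\hat F_J$ lies in $\mathcal C_\emptyset$. Gate $k$ of corridor $I$ opens only after a simulated value of the level below has fallen in $\mathcal C_{Ik}$. By (7.2) and descending induction on the level, each of the $m^J=K^{J^2}$ cores of level $0$ has then been hit.

These cores are disjoint, and one evaluation of $F$ uses $F_0$ exactly $(2r)^J$ times. So $N$ evaluations hit at most

$$(2r)^JN\le(2r)^JK^{J^2-1}<K^{J^2}$$

of them when $K$ is large. This is a contradiction. The simulated run thus never reaches $\mathcal C_\emptyset$, and (6.4) completes the proof. ∎

## 8. Some remarks

Den Heijer and Rheinboldt [3] showed that attraction radii cannot be estimated from the corrector iterates alone. The obstacle found here is a different one, since the process is told a valid radius. No choice of steps, predictors or auxiliary homotopies removes it, as long as $F$ is accessed through evaluations.

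The theorem is asymptotic and concerns the worst case. The dimension $n_0$ is very large, and we do not determine the exponent of $\mathrm{cost}_n(h)$ for any particular $n$. The mappings are smooth but not analytic, so nothing is asserted about polynomial or monotone systems.
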